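# An $x$-Flat Two-Input System That No Prolongation Makes Triangular at an Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near generic points, every $x$-flat control-affine system with two inputs can be brought into a structurally flat triangular form by static feedback and prolongations. We determine how far the restriction to generic points can be relaxed. We construct an analytic six-state system which has a global $x$-flat output without singularities and is triangular off a subspace of codimension two. At none of its equilibria can it be made triangular, or static feedback linearizable, by any finite sequence of static feedbacks and prolongations, whatever flat output is used. Codimension two is the worst case for analytic systems with an analytic $x$-flat output. For smooth six-state systems, the exceptional points can lie over any closed nowhere dense subset of the flat output plane, and the least number of prolongations needed there can be any odd number or infinite.

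## I. Introduction

A control system
$$\dot x=f(x,u) \tag{1}$$
is flat in the sense of Fliess, Lévine, Martin and Rouchon [1] if its trajectories are freely parameterized by an output and finitely many of its time derivatives. It is $x$-flat if this output can be chosen as a function of the state. For $x$-flat control-affine systems with two inputs,
$$\dot x=f(x)+g_1(x)u^1+g_2(x)u^2, \tag{2}$$
Gstöttner, Kolar and Schöberl [2] introduced a triangular form which includes the Brunovský, chained and extended chained forms. They showed that a given $x$-flat output leads to this form exactly when certain codistributions are integrable.

Hartl, Gstöttner and Schöberl [3] removed the integrability condition at the price of prolonging each input at most $d$ times, where $d$ is the differential difference of the flat output. The thesis [4] extends this to $(x,u)$-flat systems. It is also known that $d$ prolongations of one suitable input give a static feedback linearizable system [5], and that flatness of a two-input system is equivalent to linearizability by successive one-fold prolongations [6].

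All of these results concern generic points. Equilibria are often not generic, so one would like to replace "generic point" by "point at which the flat output is regular". This is possible for driftless systems defined by a Goursat structure, where $x$-flatness at a point implies equivalence to the chained form around that point [7].

In this paper we show that it is impossible in general, and we find the limits of such an improvement.

- There is an analytic, globally $x$-flat system (2) which is triangular at generic points, but which no sequence of static feedbacks and prolongations makes triangular at any equilibrium (Theorem 3).
- For smooth systems, "generic" cannot even be replaced by "almost every". Where finitely many prolongations suffice, their number is not bounded in terms of $d$ and the state dimension (Theorem 4).
- For analytic systems with an analytic $x$-flat output, $d$ prolongations suffice outside a set of codimension at least two. On that set, no number of prolongations suffices for the given output (Theorem 5).

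Our exceptional points are not singularities of flatness in the sense of [8], since the flat output is regular there. It is classical that dynamic extension algorithms can meet singular points for a given output, see [9], [10]. The lower bounds of Theorems 3 and 4 hold for all flat outputs and all sequences of prolongations at once.

The proofs use the ruled manifold criterion of Sluis [11] and Rouchon [12]. The analytic example is modeled on Cohn's invertible $2\times2$ matrix which is not a product of elementary matrices [13]. Our treatment of sequences of prolongations is modeled on the tree of lattices in a two-dimensional vector space [14].

Section II fixes the notation. Section III states the lower bounds, and Section IV gives a procedure which identifies the exceptional points in the analytic case. Section V examines the main example, and Section VI contains the proofs.

## II. Notation and Flatness

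All systems are smooth, have two inputs and satisfy $\operatorname{rank}\partial_uf=2$. We write $n=\dim(x)$ and denote the $\nu$-th time derivative of $h$ by $h_{[\nu]}$. For a pair $h=(h^1,h^2)$ and a multi-index $R=(r_1,r_2)$, the symbol $h_{[0,R]}$ collects the derivatives of $h^j$ of orders $0,\dots,r_j$.

A *point* $p$ is a value of $(x,u,u_{[1]},\dots)$. Every function depends on finitely many of these coordinates, and a basic neighborhood restricts finitely many of them. An *equilibrium* is a point with $f(x,u)=0$ and $u_{[\nu]}=0$ for $\nu\ge1$. Static feedback equivalence at $p$ refers to a smooth invertible transformation $z=\Phi_x(x)$, $v=\Phi_u(x,u)$ on a neighborhood of $p$. We do not assume that $p$ is generic.

**Definition 1.** A pair $\varphi$ of functions is a *flat output at $p$* if, on a neighborhood of $p$, the differentials $\mathrm d\varphi,\mathrm d\varphi_{[1]},\dots$ are pointwise linearly independent and
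$$x=F_x(\varphi_{[0,R-1]}),\qquad u=F_u(\varphi_{[0,R]}) \tag{3}$$
with smooth maps $F_x,F_u$. It is *$x$-flat* if it depends on $x$ only.

With $R$ minimal, $d=r_1+r_2-n$ is the differential difference. If (2) and an $x$-flat output are analytic, then $R$, $d$ and the generic relative degrees $k_1,k_2$ of the components are well defined near $p$. By [2, Sec. III] they satisfy
$$r_j=k_j+d,\qquad j=1,2. \tag{4}$$

**Definition 2.** Let $(w,\bar w)=\Phi_u(x,u)$ be a static feedback which is invertible at $p$. The system with state $(x,w)$ and input $(w_{[1]},\bar w)$ is a *prolongation at $p$*. An *extension of length $N\ge0$ at $p$* is the result of $N$ successive prolongations at $p$.

Thus an arbitrary, possibly non-affine, feedback is allowed before each new integrator. The state, input and input derivatives of an extension are new coordinates near $p$. Hence a system and its extensions have the same points and the same flat outputs.

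## III. The Triangular Form at Non-Generic Points

With $k_1,k_2\ge1$, the triangular form of [2] reads
$$
\begin{aligned}
\dot z^i&=z^{i+1}, &&1\le i<k_1,\\
\dot z^{k_1}&=v^1,\\
\dot z^i&=z^{i+1}, &&k_1<i<k_1+k_2,\\
\dot z^l&=a^l(z^1,\dots,z^{l+1})+b^l(z^1,\dots,z^{l+1})v^1,\quad &&k_1+k_2\le l<n,\\
\dot z^n&=v^2.
\end{aligned} \tag{5}
$$
We call $(z^1,z^{k_1+1})$ the *top variables*. For $k_1+k_2=n$, (5) is the Brunovský form.

A system is *triangular at $p$* if it is static feedback equivalent at $p$ to a system (5) in which each pair $(\partial_{z^{l+1}}a^l,\partial_{z^{l+1}}b^l)$ is nonzero on a dense set. These pairs may vanish at $p$ itself. We also omit the condition $b^{k_1+k_2}\ne0$ of [2], which only says that $k_2$ is the relative degree of $z^{k_1+1}$. Our lower bounds therefore hold under any stricter reading as well.

Let $N(p)\in\{0,1,\dots,\infty\}$ be the least length of an extension at $p$ which is triangular at $p$. The top variables are not prescribed.

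**Theorem 3.** *Consider on $\mathbb R^6$ the system*
$$
\begin{aligned}
\dot x^1&=x^3e^{\sigma}, & \dot x^3&=x^5, & \dot x^5&=u^1,\\
\dot x^2&=x^4e^{-\sigma},\quad & \dot x^4&=x^6,\quad & \dot x^6&=u^2,
\end{aligned}
\qquad \sigma=x^4x^5+x^3x^6. \tag{6}
$$

*(a) The pair $(x^1,x^2)$ is a flat output at every point, with $d=2$.*

*(b) $N(p)=0$ at every point with $(x^3,x^4)\ne(0,0)$.*

*(c) $N(p)=\infty$ at every point with $x^3=x^4=0$, and hence at every equilibrium. In particular, no extension at such a point is static feedback linearizable there.*

In the smooth category, which is the setting of [2] and [3], the exceptional set can be much larger.

**Theorem 4.** *Let $C\subset\mathbb R^2$ be nonempty, closed and nowhere dense, and let $M\in\{2,3,\dots\}\cup\{\infty\}$. There is a smooth system (2) on $\mathbb R^6$ for which $(x^1,x^2)$ is a flat output at every point, with $d\le2$, and*
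$$
N(p)=\begin{cases}0&\text{if }(x^1,x^2)\notin C,\\ 2M-3&\text{if }(x^1,x^2)\in C.\end{cases}
$$
*The system has an equilibrium over every point of the $(x^1,x^2)$-plane.*

Both theorems are proved in Section VI. They limit the known results as follows.

- System (6) meets the integrability condition of [2, Thm. 2] at generic points, see Section V. That theorem therefore does not extend to all points at which the flat output is regular, even if the flat output may be changed.
- The same holds for [3, Thm. 2] and for the linearization results of [5] and [6], even if their bounds on the number of prolongations are dropped.
- The complement of $C$ can have arbitrarily small Lebesgue measure. So for smooth systems these results need not hold almost everywhere.
- For finite $M$, the lower bound $2M-3$ is attained, while $n=6$ and $d\le2$ stay fixed.

## IV. Identifying Exceptional Points

In this section, (2) is analytic and $\varphi$ is an analytic $x$-flat output at $p$. The ring of analytic germs at a point is factorial, so common factors can be removed. Adding this operation to the dynamic extension algorithm [9] gives the following procedure.

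1. If $d=0$, stop with *success*.
2. Write
$$\varphi^1_{[k_1]}=\beta(x)+\gamma(x)\big(\alpha_1(x)u^1+\alpha_2(x)u^2\big) \tag{7}$$
with analytic germs at $x(p)$ such that $\alpha_1$ and $\alpha_2$ are coprime.
3. If $\alpha_1(p)=\alpha_2(p)=0$, stop with *failure*.
4. Otherwise, prolong $w=\alpha_1u^1+\alpha_2u^2$, keeping a suitable $u^j$ as the other input. Return to step 1 with the prolonged system.

**Theorem 5.** *Let (2) be analytic, and let $\varphi$ be an analytic $x$-flat output at every point of an open set $\Omega$, with differential difference $d$.*

*(a) At each $p\in\Omega$ the procedure stops after at most $d$ prolongations. In case of success, it yields an extension of length $d$ which is static feedback linearizable at $p$ with linearizing output $\varphi$.*

*(b) In case of failure, no extension at $p$, analytic or merely smooth, is triangular at $p$ with the components of $\varphi$ as top variables.*

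*(c) The points of failure form a closed subset of $\Omega$ which is contained in a countable union of submanifolds of codimension at least two.*

In particular, $N(p)\le d$ outside a set of codimension at least two. By Theorem 3, codimension two cannot be replaced by codimension three, however many prolongations are allowed.

## V. Example

We return to (6), with $y=(x^1,x^2)$. Where $x^3\neq0$, take
$$z=(x^1,\;x^3e^\sigma,\;x^2,\;x^4e^{-\sigma},\;\sigma,\;x^5),\qquad v^1=y^1_{[2]},\quad v^2=u^1 .$$
This transformation is invertible, because $\partial_{x^6}\sigma=x^3$ and $\partial_{u^2}v^1=(x^3)^2e^\sigma$. Since $z^2z^4=x^3x^4$ has the time derivative $\sigma$, we obtain
$$
\begin{aligned}
\dot z^1&=z^2,\qquad & \dot z^3&=z^4,\\
\dot z^2&=v^1, & \dot z^4&=(z^5-z^4v^1)/z^2,\\
&&\dot z^5&=(v^1-z^6e^{z^5})/z^2,\\
&&\dot z^6&=v^2 .
\end{aligned} \tag{8}
$$
This is the form (5) with top variables $y$. By the necessity part of [2, Thm. 2], the codistributions considered there are integrable at generic points.

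For the procedure of Section IV, we compute
$$y^1_{[2]}=e^\sigma(x^5+2x^3x^5x^6)+x^3e^\sigma\,(x^4u^1+x^3u^2).$$
Thus $(\alpha_1,\alpha_2)=(x^4,x^3)$, and the procedure fails at once where $x^3=x^4=0$.

Nevertheless, a dynamic feedback of dimension two linearizes (6) globally. With a new input $\tilde v$, put
$$\vartheta=3(x^6\xi^1+x^5\xi^2)+x^4\tilde v^1+x^3\tilde v^2$$
and
$$
\begin{aligned}
u^1&=\xi^1-x^3\vartheta,\qquad&\dot\xi^1&=\tilde v^1-2x^5\vartheta,\\
u^2&=\xi^2+x^4\vartheta,&\dot\xi^2&=\tilde v^2+2x^6\vartheta .
\end{aligned} \tag{9}
$$
In the closed loop, $\dot\sigma=\tau:=2x^5x^6+x^4\xi^1+x^3\xi^2$ and $\dot\tau=\vartheta$. Differentiation then gives
$$
\begin{aligned}
y^1_{[2]}&=e^\sigma(x^5+x^3\tau),\\
y^1_{[3]}&=e^\sigma(\xi^1+2x^5\tau+x^3\tau^2),\\
y^1_{[4]}&=e^\sigma(\tilde v^1+3\xi^1\tau+3x^5\tau^2+x^3\tau^3).
\end{aligned}
$$
The formulas for $y^2$ arise by replacing $(x^3,x^5,\xi^1,\tilde v^1,\sigma,\tau)$ with $(x^4,x^6,\xi^2,\tilde v^2,-\sigma,-\tau)$. As $\sigma$ and $\tau$ are the first two derivatives of $\dot y^1\dot y^2$, these relations can be solved for $(x,\xi,\tilde v)$. Hence the closed loop is globally static feedback linearizable.

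By Theorem 3, (9) does not factor into static feedbacks and prolongations at any equilibrium. The link with [13] is visible in
$$\mathrm{Id}-\partial_{\tilde v}u=\begin{pmatrix}1+x^3x^4&(x^3)^2\\-(x^4)^2&1-x^3x^4\end{pmatrix},$$
which is Cohn's matrix.

There is also a polynomial example with five states. Delete $x^2$ from (6) and replace the first equation by
$$\dot x^1=x^3(1+\sigma^2). \tag{10}$$
Then $(x^1,\,x^4/(1+\sigma^2))$ is a flat output at every point, and again $N(p)=\infty$ where $x^3=x^4=0$. This is proved together with Theorem 3. We do not know whether a system (2) with four states can be $x$-flat at $p$ and have $N(p)=\infty$.

## VI. Proofs

The lower bounds rest on two facts. In our examples, all flat outputs single out the same direction in the input space. An extension of finite length, on the other hand, can produce only finitely many limits of this direction at $p$.

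### A. Leading vectors

Let $Y$ be a flat output whose parameterization (3) holds on an open set $W$. Fix $j\in\{1,2\}$ and write $\partial_\nu=\partial/\partial Y^j_{[\nu]}$, with $\partial_\nu=0$ for $\nu<0$. These derivations commute, and every function $\psi$ satisfies
$$\partial_\nu\psi_{[1]}=(\partial_\nu\psi)_{[1]}+\partial_{\nu-1}\psi. \tag{11}$$
If $s$ is the largest integer with $\partial_su\not\equiv0$ on $W$, we call $c=\partial_su$ a *leading vector* of $Y$ on $W$. By (11), for every $\mu\ge0$,
$$\partial_{s+\mu}u_{[\mu]}=c,\qquad \partial_\nu u_{[\mu]}=0\quad\text{for }\nu>s+\mu. \tag{12}$$

The second part of the next lemma is the case of the criterion of [11], [12] that we need.

**Lemma 6.** *With this notation, $\partial_\nu x=0$ for $\nu\ge s$. If the system has the form*
$$\dot\eta=h(\eta,q,\omega),\qquad\dot q=\omega,\qquad\dot\omega=u \tag{13}$$
*with $q,\omega\in\mathbb R^2$, then $\partial^2_\omega h(c,c)=0$.*

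*Proof.* We have $\partial_\nu x=0$ for large $\nu$. Let $\nu\ge s$ and $\partial_{\nu+1}x=0$. Then (11) gives $\partial_\nu x=\partial_{\nu+1}f(x,u)=0$. The first claim follows by descending induction.

For (13), we now get $\partial_{s-1}\omega=c$ from (11). Let $\psi$ be a component of $\eta$ or $q$. Both $\psi$ and $\psi_{[1]}$ are functions of the state, so (11) with $\nu=s$ gives $\partial_{s-1}\psi=0$. Hence
$$\partial_{s-1}^2\psi_{[1]}=\partial_{s-1}\partial_{s-2}\psi=0 .$$
Thus $\partial_{s-1}^2\omega=0$ and $\partial^2_{s-1}h=0$. By the chain rule, the last expression equals $\partial_\omega^2h(c,c)$. $\square$

### B. Directions produced by an extension

Let $\Sigma_0,\dots,\Sigma_L$ be successive prolongations at $p$ of a system $\Sigma_0$ with state $x$ and input $u$. Let $x_i,u_i$ be the state and input of $\Sigma_i$. Denote by $(w_i,\bar w_i)$ the feedback applied to $\Sigma_i$, so that
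$$x_{i+1}=(x_i,w_i),\qquad u_{i+1}=(w_{i,[1]},\bar w_i).$$
The codistributions
$$X_i=\operatorname{span}\{\mathrm dx_i\},\quad X_i^+=\operatorname{span}\{\mathrm dx_i,\mathrm du_i\},\quad U_k=\operatorname{span}\{\mathrm dx,\mathrm du,\dots,\mathrm du_{[k-1]}\}$$
have the constant ranks $n+i$, $n+i+2$ and $n+2k$ near $p$.

Let $I$ be the set of all $k\ge0$ with $2k<L$ for which
$$X_{2k}=U_k\quad\text{and}\quad X^+_{2k}=U_{k+1} \tag{14}$$
hold at the point $p$. Condition (14) is closed. We can therefore fix a neighborhood $V$ of $p$, on which all $\Sigma_i$ are defined, such that (14) holds nowhere in $V$ if $2k<L$ and $k\notin I$.

For $k\in I$, define on $V$ the smooth $\mathbb R^2$-valued function
$$c_k=\partial u_{[k]}/\partial\bar w_{2k}.$$
The derivative is taken in the coordinates formed by $x_{2k}$, $w_{2k}$, $\bar w_{2k}$ and the time derivatives of the last two. At $p$, both $\mathrm du_{[k]}$ and $(\mathrm dw_{2k},\mathrm d\bar w_{2k})$ are bases of $X^+_{2k}/X_{2k}$. Hence $c_k(p)\ne0$.

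**Lemma 7.** *Every nonempty open subset of $V$ contains a nonempty open set $W$ with the following property. For each $i\le L$ there is $\mu_i\ge0$ such that on $W$*
$$U_{\mu_i}\subset X_i,\qquad U_{\mu_i+1}\subset X_i^+,$$
*and the matrix $G_i=\partial u_{[\mu_i]}/\partial u_i$ either has rank two, or has rank one and its image is spanned by $c_k$ for some $k\in I$.*

*Proof.* We use induction on $i$, shrinking $W$ at each step. For $i=0$, take $\mu_0=0$, so that $G_0$ is the identity.

Assume the claim for some $i<L$ and put $\mu=\mu_i$. Locally on $W$, $u_{[\mu]}$ is a function of $(x_i,w_i,\bar w_i)$. Its derivatives $g$ and $\bar g$ with respect to $w_i$ and $\bar w_i$ span the image of $G_i$. Shrink $W$ so that $\bar g$ vanishes either identically or nowhere.

*Case 1: $\bar g\equiv0$.* Then $G_i$ has rank one and its image is spanned by $g$. Moreover, $u_{[\mu]}$ is locally a function of $x_{i+1}$, so the inclusions hold with $\mu_{i+1}=\mu+1$. The first column of $G_{i+1}$ is $g$. Shrink $W$ so that $G_{i+1}$ has constant rank. Then it has either rank two or the same image as $G_i$.

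*Case 2: $\bar g$ vanishes nowhere.* Take $\mu_{i+1}=\mu$. The inclusions persist, and $G_{i+1}=(0,\bar g)$. If $G_i$ has rank one, the image is unchanged.

If $G_i$ has rank two, then $u_{[\mu]}$ arises locally from $u_i$ by an invertible static feedback of $\Sigma_i$. Therefore $X_i$ is a complement of $\operatorname{span}\{\mathrm du_{[\nu]}:\nu\ge\mu\}$ in the space of all covectors. Its subspace $U_\mu$ is also such a complement. Thus $X_i=U_\mu$ and $X_i^+=U_{\mu+1}$ on $W$. Comparing ranks gives $i=2\mu$. By the choice of $V$ we have $\mu\in I$, and $\bar g=c_\mu$. $\square$

**Proposition 8.** *Suppose that an extension of length $N$ at $p$ is triangular at $p$, with top variables $Y$. Then there are a neighborhood $V$ of $p$ and smooth maps $c_k:V\to\mathbb R^2$, $k\in I$, with*
$$|I|\le\lceil N/2\rceil+1,\qquad c_k(p)\ne0,$$
*such that the following statements hold.*

*(i) $Y$ is a flat output on a dense open subset of $V$. If it is a flat output at $p$, then some extension at $p$ is static feedback linearizable at $p$ with linearizing output $Y$.*

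*(ii) Let $\alpha$ be a continuous, nowhere vanishing row vector on an open set $O\subset V$. If $\alpha$ annihilates all leading vectors of $Y$ on open subsets of $O$, then*
$$\prod_{k\in I}\alpha c_k=0\quad\text{on }O. \tag{15}$$

*Proof.* Write the extension in the form (5). It has $n+N$ states. Put $\kappa=k_1+k_2$ and $\delta=n+N-\kappa$, and prolong $v^1$ another $\delta$ times. This gives an extension $\Sigma_L$ with $L=N+\delta$. Take $V$, $I$ and $c_k$ as defined before Lemma 7.

There are $\lceil N/2\rceil$ integers $k\ge0$ with $2k<N$. Suppose that $I$ contained two further elements $k<k'$. Then at $p$
$$\mathrm dv^2\in X_{2k}^+=U_{k+1}\subset U_{k'}=X_{2k'} .$$
This is impossible, because $v^2$ is an input of $\Sigma_{2k'}$. The bound on $|I|$ follows.

(i) The product
$$\Delta=\prod_{l=\kappa}^{\kappa+\delta-1}\big(\partial_{z^{l+1}}a^l+v^1\partial_{z^{l+1}}b^l\big)$$
is nonzero on a dense open set. By induction on $i=0,\dots,\delta$, the function $Y^2_{[k_2-1+i]}$ depends only on $z^1,\dots,z^{\kappa+i}$ and $v^1,\dots,v^1_{[i-1]}$. Its derivative with respect to $z^{\kappa+i}$ is the product of the first $i$ factors of $\Delta$. Moreover, $\partial_{v^2}Y^2_{[k_2+\delta]}=\Delta$.

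Put $\rho=(k_1+\delta,k_2+\delta)$. It follows that $\mathrm dY_{[0,\rho]}$ are independent exactly where $\Delta\ne0$, and there
$$X_L=\operatorname{span}\{\mathrm dY_{[0,\rho-1]}\},\qquad X_L^+=\operatorname{span}\{\mathrm dY_{[0,\rho]}\}. \tag{16}$$
At these points, $\Sigma_L$ is static feedback linearizable with linearizing output $Y$. This proves (i).

(ii) Inside any nonempty open subset of $O\cap\{\Delta\neq0\}$, choose a small set $W$ as in Lemma 7, and put $\mu=\mu_L$. By (16), $u_{[\mu]}$ is a function of $Y_{[0,\rho]}$, and the image of $G_L$ is spanned by the two vectors $\partial u_{[\mu]}/\partial Y^j_{[\rho_j]}$. By (12), each of them is either zero or a leading vector on $W$. Hence $\alpha G_L=0$.

So $G_L$ does not have rank two, and Lemma 7 gives $\alpha c_k=0$ on $W$ for some $k\in I$. Thus (15) holds on a dense subset of $O$, and by continuity on $O$. $\square$

### C. Proof of Theorem 3

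(a) With $y=(x^1,x^2)$ we have $\dot y^1\dot y^2=x^3x^4$. Therefore
$$\sigma=(\dot y^1\dot y^2)_{[1]},\qquad x^3=\dot y^1e^{-\sigma},\qquad x^4=\dot y^2e^{\sigma},$$
and $x^5,x^6,u^1,u^2$ follow by differentiation. Conversely, for an arbitrary curve $y(t)$ these formulas give $(x^3x^4)_{[1]}=\sigma$, and so they define a solution of (6) with output $y$. The maps between $(x,u,u_{[1]},\dots)$ and $(y,y_{[1]},\dots)$ are thus globally inverse to each other. We have $R=(4,4)$ and $d=2$.

(b) For $x^3\ne0$, see (8). The case $x^4\ne0$ follows from the symmetry
$$(x,u)\mapsto(x^2,-x^1,x^4,-x^3,x^6,-x^5,u^2,-u^1).$$

(c) System (6) has the form (13) with $q=(x^3,x^4)$ and $\omega=(x^5,x^6)$. By Lemma 6, every leading vector $c$ of every local flat output satisfies
$$x^3e^\sigma(x^4c^1+x^3c^2)^2=0. \tag{17}$$
Suppose that $x^3=x^4=0$ at $p$ and that $N(p)<\infty$. Proposition 8, with $\alpha=(x^4,x^3)$ and $O=V\cap\{x^3\ne0\}$, gives
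$$\prod_{k\in I}(x^4c^1_k+x^3c^2_k)=0\quad\text{on }O .$$
Fix $\theta\in\mathbb R$, set $(x^3,x^4)=(t,\theta t)$, and keep all other coordinates at their values at $p$. Dividing by $t^{|I|}$ and letting $t\to0$ yields
$$\prod_{k\in I}\big(\theta c_k^1(p)+c_k^2(p)\big)=0\qquad\text{for all }\theta\in\mathbb R.$$
Since $c_k(p)\ne0$, every factor is a nonzero polynomial in $\theta$. This is a contradiction. $\square$

For the variant (10), put $y=(x^1,x^4/(1+\sigma^2))$. The argument for flatness in (a) applies with
$$\sigma=(\dot y^1y^2)_{[1]},\qquad x^3=\dot y^1/(1+\sigma^2),\qquad x^4=y^2(1+\sigma^2).$$
In (17), the factor $e^\sigma$ becomes $2$. The rest of (c) is unchanged.

### D. Proof of Theorem 4

*Construction.* Let $J$ be the set of positive integers $j\le M$. For integers $j\ge 0$, put
$$e_j=(1,j)^T,\qquad\lambda_j=(-j,1),$$
so that $\lambda_ie_j=j-i$.

Choose a countable dense subset $C_0\subset C$ and a sequence $(\bar y_i,j_i)_{i\ge1}$ which visits every element of $C_0\times J$ infinitely often. Successively choose closed discs $B_i$ within distance $1/i$ of $\bar y_i$, disjoint from $C$ and from the earlier discs. This is possible because the earlier discs miss a neighborhood of $\bar y_i$ and $C$ is closed and nowhere dense.

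Let $\chi_i$ be smooth, positive in the interior of $B_i$ and zero elsewhere. Scale it so that it and its derivatives up to order $i$ are bounded by $2^{-i}j_i^{-3}$. Then
$$\varepsilon_j=\sum_{i:\,j_i=j}\chi_i,\qquad \Psi_m(y,\omega)=\sum_{j\in J,\ j>m}\varepsilon_j(y)(\lambda_j\omega)^2e_j$$
are smooth. The open sets $\{\varepsilon_j>0\}$, $j\in J$, are pairwise disjoint, and the closure of each contains $C$. Every point outside $C$ has a neighborhood which meets at most one disc.

With $x=(y,q,\omega)\in\mathbb R^6$, the system is
$$\dot y=q+\Psi_0(y,\omega),\qquad\dot q=\omega,\qquad\dot\omega=u. \tag{18}$$
It has an equilibrium with $q=\omega=0$ over every $y$.

*Flatness.* We claim that, for curves $y(t)$ and $q_m(t)$ and every integer $m\ge0$,
$$\dot y=q_m+\Psi_m(y,\dot q_m)\iff q_m=\dot y-\Psi_m(y,\ddot y). \tag{19}$$
On the open set of times where $\varepsilon_j(y)>0$, all other $\varepsilon_i(y)$ vanish. There, either equation gives $\lambda_jq_m=\lambda_j\dot y$, and this can be differentiated. Hence either equation implies
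$$\varepsilon_j(y)\,\lambda_j\dot q_m=\varepsilon_j(y)\,\lambda_j\ddot y\qquad\text{for all }j\in J\text{ and all times}. \tag{20}$$
Thus $\Psi_m(y,\dot q_m)=\Psi_m(y,\ddot y)$, which proves (19). The case $m=0$ shows that $y$ is a flat output of (18) at every point. Since (3) holds with $R=(4,4)$, we have $d\le2$.

*Points off $C$.* Consider an equation with a single term,
$$\dot y=q+\varepsilon_j(y)(\lambda_j\dot q)^2e_j, \tag{21}$$
where $\lambda_jq$ and $\lambda_{j-1}q$ are the outputs of two integrator chains of arbitrary lengths at least two. With $\eta=\lambda_jy$ and $\zeta=\lambda_{j-1}y$, it becomes
$$\dot\eta=\lambda_jq,\qquad\dot\zeta=\lambda_{j-1}q+\varepsilon_j(y)\,(\eta_{[2]})^2 .$$
Together with the chains, this is the form (5) with top variables $(\eta,\zeta)$, $k_2=1$, $b^l=0$ and $\partial_{z^{l+1}}a^l=1$. Near every point with $y\notin C$, system (18) is of this type. So $N(p)=0$ there.

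*Lower bound on $C$.* Let $y(p)\in C$, and suppose that an extension of length $N$ is triangular at $p$. Take $V$ and $c_k$ from Proposition 8, and let $j\in J$. On $O=V\cap\{\varepsilon_j(y)>0\}$, Lemma 6 gives $\lambda_jc=0$ for every leading vector. Since $p$ lies in the closure of $O$, (15) yields
$$\prod_{k\in I}\lambda_jc_k(p)=0.$$
So every $e_j$, $j\in J$, is parallel to one of the nonzero vectors $c_k(p)$. The $e_j$ are pairwise non-parallel, and hence $M\le\lceil N/2\rceil+1$. This is impossible for $M=\infty$. Otherwise it means $N\ge2M-3$.

*Upper bound for finite $M$.* For $k\ge1$, let $S_{m,k}$ be the system given by the left equation of (19), with state $(y,q_{m,[0,k]})$ and input $q_{m,[k+1]}$. Thus (18) is $S_{0,1}$. By (19), all these systems have the flat output $y$, through which we identify their points. From (19) and (20), for $1\le m\le M$,
$$\lambda_mq_m=\lambda_mq_{m-1},\qquad q_m-q_{m-1}=\varepsilon_m(y)(\lambda_m\dot q_m)^2e_m. \tag{22}$$

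In both $S_{m-1,k}$ and $S_{m,k}$, the derivatives of $y$ up to order $k$ are functions of the state. Differentiating (22) therefore shows that the tuples
$$(y,\;q_{m-1,[0,k]},\;\lambda_mq_{m-1,[k+1]})\quad\text{and}\quad(y,\;q_{m,[0,k]},\;\lambda_mq_{m,[k+1]})$$
are smooth functions of each other. They are the states of a prolongation of $S_{m-1,k}$ and of a prolongation $T_{m,k}$ of $S_{m,k}$. An input is locally a function of the state and its derivative, so these two prolongations are static feedback equivalent. Prolonging the other input of $T_{m,k}$ gives $S_{m,k+1}$.

Up to static feedback equivalence, we obtain the sequence
$$S_{0,1}\to T_{1,1}\to S_{1,2}\to T_{2,2}\to\dots\to T_{M-1,M-1}$$
of $2M-3$ prolongations. Its last member is of type (21) with $j=M$. It is therefore triangular at every point. $\square$

### E. Proof of Theorem 5

Besides factoriality, we use two standard facts on real analytic germs, see [15]. First, if one germ divides another as a formal power series, then it does so as an analytic germ. Second, the common zeros of two coprime germs form an analytic set of codimension at least two. The latter follows from Weierstrass preparation, since the resultant is a nonzero germ.

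(a) Let $d\ge1$. By (4), $k_1\le r_1-1$. Hence (7) shows that
$$\mathrm dw\in\operatorname{span}\{\mathrm d\varphi_{[0,R-1]}\}$$
wherever $\gamma\ne0$, and by continuity everywhere near $p$. So the prolonged system of step 4 satisfies (3) with the same $R$. This $R$ is still minimal, because any parameterization of the prolonged system yields one of the original system.

The prolonged system is analytic and control-affine, and it has one more state. Each pass therefore lowers $d$ by one. When $d=0$, counting dimensions in (3) shows that $\varphi_{[0,R-1]}$ and $\varphi_{[0,R]}$ are local coordinates for $x$ and $(x,u)$ at $p$. These coordinates give the Brunovský form.

(b) Suppose that such an extension exists. By Proposition 8(i), the system then has the following property:

(L) Some extension at $p$ is static feedback linearizable at $p$ with linearizing output $\varphi$.

We first show that (L) passes from a system $\Sigma_0$ to each of its prolongations $\tilde\Sigma$ at $p$. Let $\Sigma_0,\dots,\Sigma_L$ be a sequence as in (L), and let $\Sigma_i^+$ denote $\Sigma_i$ with both inputs prolonged once. Up to static feedback equivalence, $\Sigma_0^+$ is a prolongation of $\tilde\Sigma$. Likewise, $\Sigma_{i+1}^+$ is a prolongation of $\Sigma_i^+$, since their states are $(x_i,w_i,\bar w_i,w_{i,[1]})$ and $(x_i,w_i,\bar w_i)$. Finally, $\Sigma_L^+$ is again static feedback linearizable with linearizing output $\varphi$.

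It thus suffices to show that (L) and $d\ge1$ imply $\alpha(p)\ne0$, where $\alpha=(\alpha_1,\alpha_2)$ is taken from (7).

Let $c=\partial u/\partial\varphi^j_{[s]}$ be a leading vector on an open subset of a small connected neighborhood of $p$. By analyticity, $s$ does not depend on the subset. By Lemma 6 and the minimality of $R$, we have $s=r_j$. Apply $\partial/\partial\varphi^j_{[r_j]}$ to (7). This derivation annihilates $x$, and it annihilates $\varphi^1_{[k_1]}$ because $k_1<r_1$. Hence $\gamma\,\alpha c=0$, and so $\alpha c=0$.

Proposition 8(ii) now applies on the dense set where $\alpha\ne0$. It shows that $\prod_k\alpha c_k$ vanishes identically near $p$. Formal power series form an integral domain, so one factor $\alpha_1c_k^1+\alpha_2c_k^2$ has zero Taylor series at $p$.

Assume $c_k^2(p)\ne0$, the other case being symmetric. Freezing all variables other than $x$ at their values at $p$, we see that $\alpha_1$ divides $\alpha_2$ formally, and hence analytically. Since the two germs are coprime, $\alpha_1$ is a unit. Thus $\alpha(p)\ne0$.

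(c) By (a) and (b), success at $p$ is equivalent to (L), which is an open condition. So the set of failure is closed.

For the codimension we use induction on $d$. For $d=0$, there is no failure. For $d\ge1$, the representation (7) holds on a neighborhood of $p$, in which $\{\alpha=0\}$ has codimension at least two. Near every other point of this neighborhood, the first pass can be carried out with the same $\alpha$, and the induction hypothesis applies to the prolonged system. Countably many neighborhoods suffice at both stages, which completes the proof. $\square$
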